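# A short proof of higher-order Mond–Weir duality for cone-convex set-valued optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the higher-order Mond–Weir strong duality theorem of Li, Teo and Yang for cone-convex set-valued optimization, under their Slater-type, pseudo-Lipschitz and sign conditions. The multipliers come from one separation, performed before any derivative is taken. Two points implicit in the original are made explicit: the reference value of the constraint lies in the negative cone, and the Slater-type condition is taken in derivative form if empty values are allowed. Examples show that neither can be omitted.

*MSC:* 90C29; 90C46; 49J53

*Keywords:* Set-valued optimization; Mond–Weir duality; Higher-order contingent derivative; Supporting hyperplane

## 1. Introduction

A duality theory attaches to a minimization problem a maximization problem whose values bound those of the first. The bound itself, weak duality, is usually easy. The main task is strong duality: given a primal solution, one has to find multipliers for which the bound is attained.

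Duals of Mond–Weir type were studied for multiobjective programs by Weir and Mond [15]. For set-valued mappings, Sach and Craven [10] formulated them with tangent derivatives, and Sach et al. [11] with codifferentials. In [6], Li, Teo and Yang introduced a dual built from the $m$th-order contingent derivatives of the objective $F$ and of the constraint $G$. Their main result is the strong duality theorem [6, Theorem 4.2]. Later work has treated duals based on other higher-order derivatives. Chen et al. [3] used weak epiderivatives, Wang and Li [13] weakly generalized adjacent epiderivatives, and Wang et al. [14] generalized adjacent derivatives. Tang and Yu [12] used separate radial derivatives of the objective and the constraint. We are not aware of an earlier simplification of the proof in [6].

That proof differentiates first and separates afterwards. It takes from [7] the convexity of higher-order adjacent sets and their equality with contingent sets. It then proves that the derivative of $(F,G)$ is the product of the derivatives of $F$ and $G$, which requires matching two approximating sequences. Next, a translate of the range of this derivative is shown to be convex and, by a second argument with sequences, to miss an open cone. Only then is a separation theorem applied.

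In this paper, we separate first, and we let $F$ and $G$ have independent arguments. One supporting hyperplane then gives a linear inequality on each of the two epigraphs. Each inequality passes directly to the corresponding derivative, and their sum is the dual constraint. None of the preparatory steps just listed is needed.

The tools are classical. Giving two mappings independent arguments is the device behind Fenchel duality and the subdifferential sum rule; see [2, Section 3.3] and [8, Sections 23 and 31]. Multipliers for cone-convex set-valued problems were obtained by separation in Corley [4]. Our two epigraph inequalities are a convex instance of a coderivative multiplier rule; compare Zheng and Ng [16]. The contribution here is the observation that they give the theorem of [6] at once, for every order $m$.

Section 2 contains the definitions and two elementary properties of higher-order contingent sets. Section 3 introduces the derivatives. Section 4 proves weak, strong and converse duality and compares the hypotheses with those printed in [6].

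## 2. Preliminaries and higher-order contingent sets

Throughout, $X$, $Y$ and $Z$ are real normed spaces, and $S\subset Y$, $D\subset Z$ are convex cones that contain the origin and have nonempty interior. We write
$$S^+=\{l\in Y^* \mid ls\ge 0\ \ \forall s\in S\},$$
and define $D^+$ in the same way. A nonzero element of $S^+$ is strictly positive on $\operatorname{int}S$, and likewise for $D$. The closed unit ball of $Z$ is denoted by $U$. The mappings $F:X\to2^Y$ and $G:X\to2^Z$ may have empty values unless we say otherwise.

**Definition 2.1.** A point $y_0$ of a set $P\subset Y$ is *weakly minimal*, written $y_0\in\min_{\operatorname{int}S}P$, if $P\cap(y_0-\operatorname{int}S)=\emptyset$. It is *weakly maximal* if $P\cap(y_0+\operatorname{int}S)=\emptyset$. In $Z$, the cone $D$ is used instead.

**Definition 2.2.** $F$ is *$S$-convex* if, for all $x_1,x_2\in X$ and $t\in[0,1]$,
$$tF(x_1)+(1-t)F(x_2)\subset F(tx_1+(1-t)x_2)+S.$$

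We denote the epigraphs of $F$ and $G$ by
$$A=\{(x,y)\mid y\in F(x)+S\},\qquad B=\{(x,z)\mid z\in G(x)+D\}.$$
They are convex when $F$ is $S$-convex and $G$ is $D$-convex, respectively.

**Definition 2.3.** A mapping $H:X\to2^Z$ is *pseudo-Lipschitzian* at a point $(x_0,z_0)$ of its graph if, for some $M>0$ and some neighborhoods $V$ of $x_0$ and $W$ of $z_0$,
$$H(x_1)\cap W\subset H(x_2)+M\|x_1-x_2\|U\qquad\forall x_1,x_2\in V.$$

**Definition 2.4** (see [1]). Let $K$ be a subset of a normed space $E$, and let $k_0\in K$, $m\ge1$ and $d_1,\dots,d_{m-1}\in E$. The *$m$th-order contingent set* $T_K^{(m)}(k_0,d_1,\dots,d_{m-1})$ consists of all limits of quotients
$$\frac{c_n-k_0-h_nd_1-\cdots-h_n^{m-1}d_{m-1}}{h_n^m},\qquad c_n\in K,\quad h_n\to0^+.\tag{1}$$

**Proposition 2.1.** *Let $k_0,\dots,k_{m-1}\in K$ and $T=T_K^{(m)}(k_0,k_1-k_0,\dots,k_{m-1}-k_0)$.*

(a) *If $K$ is convex, then $K-k_0\subset T$.*

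(b) *If $\varphi\in E^*$ attains its minimum over $K$ at each of $k_0,\dots,k_{m-1}$, then $\varphi\ge0$ on $T$.*

**Proof.** (a) Let $k\in K$, and let $h>0$ satisfy $h+\cdots+h^m\le1$. The point
$$k_0+\sum_{i=1}^{m-1}h^i(k_i-k_0)+h^m(k-k_0)$$
is a convex combination of points of $K$, and its quotient (1) equals $k-k_0$.

(b) Since $\varphi(k_i-k_0)=0$ for every $i$, the value of $\varphi$ at the quotient (1) is $h_n^{-m}\varphi(c_n-k_0)\ge0$. Now pass to the limit. □

The only theorem we quote is the following form of the Hahn–Banach theorem. It is [9, Theorem 3.4(a)] applied to $\operatorname{int}C$ and $\{0\}$, together with the density of $\operatorname{int}C$ in $C$.

**Proposition 2.2.** *If $C$ is a convex subset of a real normed space, $\operatorname{int}C\neq\emptyset$ and $0\notin\operatorname{int}C$, then some nonzero continuous linear functional is nonnegative on $C$.*

## 3. Higher-order derivatives of cone-convex mappings

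As in [6], fix an order $m\ge1$ and points
$$(u_i,v_i)\in A,\qquad (u_i,w_i)\in B,\qquad i=1,\dots,m-1.$$

**Definition 3.1.** For $y_0\in F(x_0)$ and $z_0\in G(x_0)$, the *cone-directed $m$th-order contingent derivatives* of $F$ and $G$ are the set-valued mappings given by
$$\operatorname{Graph}D_S^{(m)}F[x_0,y_0]=T_A^{(m)}\big((x_0,y_0),(u_1-x_0,v_1-y_0),\dots,(u_{m-1}-x_0,v_{m-1}-y_0)\big),$$
$$\operatorname{Graph}D_D^{(m)}G[x_0,z_0]=T_B^{(m)}\big((x_0,z_0),(u_1-x_0,w_1-z_0),\dots,(u_{m-1}-x_0,w_{m-1}-z_0)\big).$$
The set of all $x\in X$ at which both derivatives have nonempty values is denoted by $\Omega(x_0,y_0,z_0)$.

These are the derivatives used in [6], with the directions suppressed from the notation. The inclusions below are those of [6, Proposition 3.2].

**Proposition 3.1.** *Let $F$ be $S$-convex and $G$ be $D$-convex, and let $y_0\in F(x_0)$, $z_0\in G(x_0)$. For every $x\in X$,*
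$$F(x)-y_0\subset D_S^{(m)}F[x_0,y_0](x-x_0),\qquad G(x)-z_0\subset D_D^{(m)}G[x_0,z_0](x-x_0).$$
*In particular, $\Omega(x_0,y_0,z_0)=X$ if $F$ and $G$ have nonempty values.*

**Proof.** Apply Proposition 2.1(a) to $A$ and to $B$. □

## 4. Higher-order Mond–Weir duality theorems

The primal problem is
$$\text{(GVOP)}\qquad\min\ F(x)\quad\text{s.t.}\quad x\in Q:=\{x\in X\mid G(x)\cap(-D)\ne\emptyset\}.$$
A pair $(x_0,y_0)$ is *feasible* if $x_0\in Q$ and $y_0\in F(x_0)$. It is a *solution* if, in addition, $y_0\in\min_{\operatorname{int}S}F(Q)$.

The dual problem (DGVOP) of [6] is to maximize $\hat y$ over all $(\hat x,\hat y,\hat z,l,\mu)$ with $\hat y\in F(\hat x)$ and $\hat z\in G(\hat x)$, subject to
$$ly+\mu z\ge0\quad\forall x\in\Omega(\hat x,\hat y,\hat z),\ \ y\in D_S^{(m)}F[\hat x,\hat y](x),\ \ z\in D_D^{(m)}G[\hat x,\hat z](x),\tag{2}$$
$$\mu\hat z\ge0,\qquad l\in S^+\setminus\{0\},\qquad\mu\in D^+.\tag{3}$$
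Such a tuple is *feasible*. It is a *solution* if $\hat y$ is weakly maximal among the second components of all feasible tuples.

**Theorem 4.1** (*Weak duality*). *Let $F$ be $S$-convex and $G$ be $D$-convex. If $(x,y)$ is feasible for* (GVOP) *and $(\hat x,\hat y,\hat z,l,\mu)$ is feasible for* (DGVOP), *then $ly\ge l\hat y$. In particular, $\hat y-y\notin\operatorname{int}S$.*

**Proof.** Choose $z\in G(x)\cap(-D)$. By Proposition 3.1, inequality (2) applies to the triple $(x-\hat x,y-\hat y,z-\hat z)$. Together with (3), it gives $l(y-\hat y)\ge\mu\hat z-\mu z\ge0$. The last assertion holds because $l>0$ on $\operatorname{int}S$. □

**Theorem 4.2** (*Strong duality*). *Assume that:*

(i) *$F$ is $S$-convex and $G$ is $D$-convex;*

(ii) *$(x_0,y_0)$ solves* (GVOP), *and $z_0\in G(x_0)\cap(-D)$;*

(iii) *with $\Omega=\Omega(x_0,y_0,z_0)$, at least one of the following holds:*

- (a) *$F$ and $G$ have nonempty values and $z_0\notin\min_{\operatorname{int}D}G(\Omega)$;*
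- (b) *$D_D^{(m)}G[x_0,z_0](\bar x)$ meets $-\operatorname{int}D$ for some $\bar x\in\Omega$;*

(iv) *$G+D$ is pseudo-Lipschitzian at $(x_0,z_0)$;*

(v) *$v_i-y_0\in-S$ and $w_i\in-D$ for $i=1,\dots,m-1$.*

*Then $(x_0,y_0,z_0,l,\mu)$ solves* (DGVOP) *for some $l\in S^+\setminus\{0\}$ and $\mu\in D^+$.*

**Proof.** Condition (a) implies (b). Indeed, under (a) we have $\Omega=X$, so $z_0\in G(\Omega)$ and $G(x)-z_0$ meets $-\operatorname{int}D$ for some $x$. Proposition 3.1 gives (b) with $\bar x=x-x_0$.

*Step 1: Separation.* The set
$$C=\{(x-x',\,y-y_0,\,z)\mid (x,y)\in A,\ (x',z)\in B\}$$
is convex, being an affine image of $A\times B$.

Fix $e\in\operatorname{int}D$. For all $(x',z)$ close to $(x_0,z_0+e)$, condition (iv) and the choice of $e$ give, respectively,
$$z_0\in G(x')+D+M\|x'-x_0\|U,\qquad z-z_0+M\|x'-x_0\|U\subset D.$$
Hence $z\in G(x')+D$, which shows that
$$(x_0,z_0+e)\in\operatorname{int}B.\tag{4}$$
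Thus $C$ contains the nonempty open set $\{(x_0-x',s,z)\mid s\in\operatorname{int}S,\ (x',z)\in\operatorname{int}B\}$.

If $0$ were interior to $C$, then $(0,-s,0)\in C$ for some $s\in\operatorname{int}S$. Some $x$ would then satisfy $0\in G(x)+D$ and $y_0-s\in F(x)+S$. So $x\in Q$ and $F(x)$ would meet $y_0-\operatorname{int}S$, contrary to (ii).

Proposition 2.2 now gives a nonzero $(p,l,\mu)\in X^*\times Y^*\times Z^*$ such that
$$(px+ly)+(-px'+\mu z)\ge ly_0\qquad\forall (x,y)\in A,\ (x',z)\in B.\tag{5}$$
Any positive multiple of an element of $S$ may be added to $y$ in (5), so $l\in S^+$. In the same way, $\mu\in D^+$.

*Step 2: Passage to the derivatives.* Put $(u_0,v_0,w_0)=(x_0,y_0,z_0)$ and let $0\le i\le m-1$. At $(x,y)=(u_i,v_i)$ and $(x',z)=(u_i,w_i)$, the left side of (5) is $lv_i+\mu w_i$. This is at most $ly_0$ by (ii) and (v), so equality holds in (5). The case $i=0$ gives $\mu z_0=0$.

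The two brackets in (5) have independent variables. Therefore the first attains its minimum over $A$ at every $(u_i,v_i)$, and the second attains its minimum over $B$ at every $(u_i,w_i)$. By Proposition 2.1(b),
$$px+ly\ge0\quad\text{if }y\in D_S^{(m)}F[x_0,y_0](x),\qquad -px+\mu z\ge0\quad\text{if }z\in D_D^{(m)}G[x_0,z_0](x).$$
Adding these inequalities gives (2) at $(x_0,y_0,z_0)$.

*Step 3: Nontriviality and maximality.* Suppose that $l=0$. By (2) and (iii)(b), $\mu$ is nonnegative at a point of $-\operatorname{int}D$, so $\mu=0$. Then (4) and (5) give $p(x_0-x')\ge0$ for all $x'$ near $x_0$. Hence $p=0$ as well, a contradiction.

Thus $l\ne0$, and $(x_0,y_0,z_0,l,\mu)$ is feasible for (DGVOP). By Theorem 4.1, no feasible tuple has $\hat y-y_0\in\operatorname{int}S$, so it is a solution. □

**Remark 4.1.** Theorem 4.2 is [6, Theorem 4.2] with two points made explicit.

First, the printed statement asks only that $z_0\in G(x_0)$, but its proof uses $z_0\in-D$ in the passage after formula (29) of [6]. Without this condition the statement is false; see Example 4.1.

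Second, the propositions of [6] assume cone-convexity on subsets of the domain of a mapping, so cone-convexity on $X$ is naturally read as including nonempty values. With that reading, hypothesis (iii) of [6] is our (iii)(a). If empty values are allowed, the condition $z_0\notin\min_{\operatorname{int}D}G(\Omega)$ does not suffice; see Example 4.2. The proof in [6] uses it only to assert (iii)(b), and under (iii)(b) our theorem places no further restriction on the domains.

**Remark 4.2.** The proof does not use completeness of the spaces, or closedness or pointedness of the cones, all of which are assumed in [6]. Moreover, $C$ depends neither on $m$ nor on the points $(u_i,v_i,w_i)$, $i\ge1$. Hence, under (i), (ii), (iii)(a) and (iv), one pair $(l,\mu)$ serves for all orders and all choices of these points satisfying (v).

The converse duality theorem [6, Theorem 4.3] is a direct consequence of weak duality.

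**Theorem 4.3** (*Converse duality*). *Let $F$ be $S$-convex and $G$ be $D$-convex. If $(x_0,y_0,z_0,l,\mu)$ is feasible for* (DGVOP) *and $z_0\in-D$, then $(x_0,y_0)$ solves* (GVOP).

**Proof.** The pair $(x_0,y_0)$ is feasible because $z_0\in G(x_0)\cap(-D)$. By Theorem 4.1, $y_0-y\notin\operatorname{int}S$ for every $y\in F(Q)$. □

We end with the two examples announced in Remark 4.1. In both, $X=Y=Z=\mathbb R$, $S=D=[0,\infty)$ and $m=1$. Conditions (i) and (iv) are immediate, and (v) is vacuous.

**Example 4.1.** Let $F(x)=\{x\}$ and $G(x)=[-x,\infty)$. Then $Q=[0,\infty)$, and $(x_0,y_0)=(0,0)$ solves (GVOP). Take $z_0=1\in G(0)$. Since $G(\Omega)=\mathbb R$, every hypothesis of Theorem 4.2 holds except $z_0\in-D$. The point $(0,1)$ is interior to $B$, and for all $x$,
$$D_S^{(1)}F[0,0](x)=[x,\infty),\qquad D_D^{(1)}G[0,1](x)=\mathbb R.$$
Taking $y=x=-1$ and $z=0$ in (2) gives $l\le0$, which is incompatible with (3). So no tuple $(0,0,1,l,\mu)$ is feasible.

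**Example 4.2.** Let $G(x)=\{x-1\}$ and
$$F(x)=\begin{cases}\{-\sqrt{x-1}\}&\text{if }x\ge1,\\ \emptyset&\text{if }x<1.\end{cases}$$
Then $F(Q)=\{0\}$, and $(x_0,y_0,z_0)=(1,0,0)$ satisfies (ii). We have
$$\operatorname{Graph}D_S^{(1)}F[1,0]=[0,\infty)\times\mathbb R,\qquad D_D^{(1)}G[1,0](x)=[x,\infty).$$
Thus $\Omega=[0,\infty)$, and $z_0$ is a point of $G(\Omega)=[-1,\infty)$ that is not weakly minimal. Nevertheless, taking $x=z=0$ and $y=-1$ in (2) gives $l\le0$. So no tuple $(1,0,0,l,\mu)$ is feasible.

## References

[1] J.P. Aubin, H. Frankowska, Set-Valued Analysis, Birkhäuser, Boston, 1990.

[2] J.M. Borwein, A.S. Lewis, Convex Analysis and Nonlinear Optimization, Springer, New York, 2000.

[3] C.R. Chen, S.J. Li, K.L. Teo, Higher order weak epiderivatives and applications to duality and optimality conditions, Comput. Math. Appl. 57 (2009) 1389–1399.

[4] H.W. Corley, Existence and Lagrangian duality for maximizations of set-valued functions, J. Optim. Theory Appl. 54 (1987) 489–501.

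[5] Q.L. Wang, Erratum to [13], J. Inequal. Appl. 2011 (2011), Article ID 817965.

[6] S.J. Li, K.L. Teo, X.Q. Yang, Higher-order Mond–Weir duality for set-valued optimization, J. Comput. Appl. Math. 217 (2008) 339–349.

[7] S.J. Li, K.L. Teo, X.Q. Yang, Higher-order optimality conditions for set-valued optimization, J. Optim. Theory Appl. 137 (2008) 533–553.

[8] R.T. Rockafellar, Convex Analysis, Princeton University Press, Princeton, 1970.

[9] W. Rudin, Functional Analysis, second ed., McGraw-Hill, New York, 1991.

[10] P.H. Sach, B.D. Craven, Invex multifunctions and duality, Numer. Funct. Anal. Optim. 12 (1991) 575–591.

[11] P.H. Sach, N.D. Yen, B.D. Craven, Generalized invexity and duality theorems with multifunctions, Numer. Funct. Anal. Optim. 15 (1994) 131–153.

[12] T. Tang, G. Yu, Higher-order optimality conditions with separated derivatives and sensitivity analysis for set-valued optimization, RAIRO Oper. Res. 58 (2024) 3049–3067.

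[13] Q.L. Wang, S.J. Li, Higher-order weakly generalized adjacent epiderivatives and applications to duality of set-valued optimization, J. Inequal. Appl. 2009 (2009), Article ID 462637; corrected in [5].

[14] Q.L. Wang, S.J. Li, C.R. Chen, Higher-order generalized adjacent derivative and applications to duality for set-valued optimization, Taiwanese J. Math. 15 (2011) 1021–1036.

[15] T. Weir, B. Mond, Generalized convexity and duality in multiple objective programming, Bull. Austral. Math. Soc. 39 (1989) 287–299.

[16] X.Y. Zheng, K.F. Ng, The Lagrange multiplier rule for multifunctions in Banach spaces, SIAM J. Optim. 17 (2006) 1154–1175.
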